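# Derandomizing in Polynomial Time if Boolean Circuits are not Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that boolean circuits cannot be learned in polynomial time with membership queries under the uniform distribution. We show that for every polynomial $t$, every language in $\mathrm{BPTIME}(t)$ then has deterministic approximations, for infinitely many input lengths, that run in time $t\cdot n^{o(1)}$ with $n^{o(1)}$ bits of advice. For algorithms using $n^{1-\delta}$ random bits or space $n^{1-\delta}$, we obtain polynomial time on uniformly random inputs without any advice, and here $\mathcal{PSPACE}\neq\mathcal{BPP}$ suffices.

## 1 Introduction

General methods for making probabilistic algorithms deterministic rest on hardness assumptions, and superpolynomial hardness usually yields only a subexponential simulation. Köbler, Lindner and Schuler [KLS99] assumed that boolean circuits are not weakly learnable in polynomial time with membership queries under the uniform distribution. They concluded that $\mathcal{RP}$ can be simulated in time $2^{n^\gamma}$, for every $\gamma>0$, with small error on samplable distributions at infinitely many lengths. Impagliazzo and Wigderson [IW98] reach the same time bound for $\mathcal{BPP}$ from the weaker assumption $\mathcal{EXP}\neq\mathcal{BPP}$; see also [Kab01, TV07].

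Polynomial-time simulations have been derived from exponential circuit lower bounds [IW97] and from the hardness of problems inside $\mathcal P$ [GW02, KvMS12, CIS18, CT21]. Chen, Rothblum and Tell [CRT22] obtain them on average and at all lengths, for $\mathcal{RP}$ and with logarithmic advice for $\mathcal{BPP}$, if a function computable in size $2^{O(n)}$ and small depth needs probabilistic time $2^{\Omega(n)}$. None of these assumptions is known to follow from the hardness of learning. Unconditional simulations exist for restricted models [Sha11, KvMS12, Hoz19].

In this paper we reach polynomial time under the unchanged hypothesis of [KLS99], in two ways.

- **With short advice** (Theorem 3). Every language in $\mathrm{BPTIME}(t)$ is simulated deterministically in time $t\cdot n^{o(1)}$ with $n^{o(1)}$ advice bits. At infinitely many lengths, the error is negligible on all samplable distributions. The advice consists of a part computable in time $2^{n^{o(1)}}$ and a seed, which is not needed on uniform inputs. This contains the theorem of [KLS99].
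- **Without advice** (Theorem 11). Polynomial-time algorithms using $n^{1-\delta}$ random bits or space $n^{1-\delta}$ are simulated in deterministic polynomial time on uniform inputs. The simulation succeeds at all but a vanishing fraction of the lengths in infinitely many intervals $[N,2N)$. It needs only $\mathcal{PSPACE}\ne\mathcal{BPP}$.

To our knowledge, neither conclusion was known from a worst-case assumption of merely superpolynomial hardness. Short advice of this kind is easy to get from a cryptographic generator [Yao82], but hardness of learning is not known to give one. We do not obtain polynomial time without advice for all of $\mathcal{BPP}$.

Both proofs use the generator of Nisan and Wigderson [NW94], its reconstruction viewed as a learner [IW98, KLS99, CIKK16], and the method of [IW98, TV07] for learning a hard function level by level.

For the first result we exhibit one explicit sequence of circuits that is hard to learn if any circuits are. The argument combines universal search [Lev73] with the collapse that results from learning a $\mathcal{PSPACE}$-complete function [KKO13]. The closest earlier statement is the equivalence of Oliveira and Santhanam [OS17] between hardness of learning and pseudorandom functions, which is non-uniform and concerns exponential security.

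For the second result we take random bits from the input, as in [GW02, CIS18], and use that the generator may reveal its seed, as in [KvMS12]. The new point is that the simulation itself runs the level-by-level learner, using its own failures at shorter lengths as distinguishers. A failure at length $n'$ can be exploited with only slightly more than $n'$ random bits, and a slightly longer input supplies them. Each failure thus lifts the longer lengths past one more level, so failures are rare.

## 2 Preliminaries

**Probability.** We write $X\in_D\{0,1\}^n$ if $X$ is distributed according to $D_n$, and $\mathcal U$ denotes the uniform distribution. An ensemble $D$ is *samplable* if a probabilistic machine generates $D_n$ in time polynomial in $n$. A function is *negligible on* an infinite set $I$ if for every $b$ it is below $n^{-b}$ for almost all $n\in I$. Logarithms are to base 2.

**Lemma 1** (cf. [GW97]). *There is a deterministic algorithm that, given $\epsilon,\eta>0$ and $\rho\in\{0,1\}^{r+1}$, lists strings from $\{0,1\}^r$ in time polynomial in $r$, $1/\epsilon$ and $1/\eta$. For every $g:\{0,1\}^r\to[0,1]$ and all but an $\eta$ fraction of the $\rho$, the mean of $g$ over the list is within $\epsilon$ of its mean over $\{0,1\}^r$.*

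*Proof.* Take the constant-degree expander of [GG81] on $2^{r'}$ vertices, where $r'\in\{r,r+1\}$ is even. List the $r$-bit prefixes of the endpoints of all walks of length $\tau$ from the vertex named by $\rho$. The mean over the list is unbiased and has variance $2^{-\Omega(\tau)}$. By Chebyshev's inequality, $\tau=O(\log(1/\epsilon\eta))$ is enough. □

**Learning.** Circuits have fan-in two and at least one input. Their size counts all nodes, including inputs and constants. The *advantage* of $h$ on $f:\{0,1\}^k\to\{0,1\}$ is
$$\mathrm{adv}(h,f)=\Pr(h(W)=f(W))-\tfrac12,\qquad W\in_{\mathcal U}\{0,1\}^k .$$

We say that *circuits are learnable* if there are a polynomial $p$ and a probabilistic algorithm with the following behavior. Given $k$, $s$, $\eta$ and an oracle for a $k$-input circuit $f$ of size at most $s$, it runs in time polynomial in $s$ and $1/\eta$. With probability at least $1-\eta$ it outputs a circuit $h$ with $\mathrm{adv}(h,f)\ge1/p(s)$.

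This is the weak learnability considered in [KLS99], and by [BL93] it is equivalent to strong learnability. Advantages can be estimated with queries, so it suffices to succeed with probability $1/4$. Since $s$ is only an upper bound, it also suffices to treat large $s$.

A *$v$-formula* has the form $\exists w_1\forall w_2\cdots\varphi(w_1,\dots,w_v)$, where the quantifiers alternate and $\varphi$ is a 3-CNF. It is coded by the vector $u\in\{0,1\}^{(2v)^3}$ indicating which triples of literals are clauses. Deciding the truth of such formulas is $\mathcal{PSPACE}$-complete, and a $v$-formula may be regarded as a $v'$-formula for any $v'\ge v$.

**Lemma 2** (cf. [BEHW87]). *There are a polynomial $v(s)$ and a polynomial-time algorithm that, with an additional oracle for the truth of $v(s)$-formulas, learns every circuit of size at most $s$ with advantage at least $1/4$ and success probability at least $9/10$. In particular, if circuits are not learnable, then $\mathcal{PSPACE}\ne\mathcal{BPP}$.*

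*Proof.* There are $2^{O(s\log s)}$ circuits of size at most $s$. Hence, with probability $9/10$, none with error above $1/4$ is consistent with $O(s^2)$ random examples. A consistent circuit is found by prefix search, using satisfiability questions of polynomial size. □

To speak about the hardness of a single function, we fix a universal probabilistic oracle machine with polynomial overhead. A fixed algorithm together with $l$ bits of input forms a program of length $O(l)$.

**Definition.** A function $f$ is *$T$-easy* if some program of length at most $\log T$, given oracle $f$, always halts within $T$ steps and outputs a circuit whose expected advantage on $f$ is at least $1/T$. Otherwise $f$ is *$T$-hard*.

A $T$-easy function is $T'$-easy for all $T'\ge T$. Whether a given circuit is $T$-easy is decidable by exhaustive search.

**Approximations.** In the terminology of [KLS99], $L$ has *weak subexponential-time approximations* if for each $\gamma>0$ some deterministic machine $M$ with time bound $2^{n^\gamma}$ has this property: for every samplable $D$ and every polynomial $p$, there are infinitely many $n$ with $\Pr(M(X)\ne L(X))<1/p(n)$ for $X\in_D\{0,1\}^n$.

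## 3 Derandomization of $\mathcal{BPP}$ with Short Advice

Our first result uses the same advice and the same lengths for all languages and distributions.

**Theorem 3.** *Suppose that circuits are not learnable. Then there are an infinite set $I$ and strings $a_n,z_n$ of length $n^{o(1)}$, where $a_n$ is computable from $n$ in time $2^{n^{o(1)}}$, with the following property.*

*For every polynomial $t(n)\ge n$ and every $L\in\mathrm{BPTIME}(t)$ there is a deterministic machine $M$ such that $M(x,a_n,z)$ runs in time $t(n)\,n^{o(1)}$ for $|x|=n$ and $|z|=|z_n|$. For every samplable $D$, these probabilities are negligible on $I$:*

1. *$\Pr(M(X,a_n,z_n)\ne L(X))$, where $X\in_D\{0,1\}^n$;*
2. *$\Pr(M(X,a_n,Z)\ne L(X))$, where $X\in_D\{0,1\}^n$ and $Z\in_{\mathcal U}\{0,1\}^{|z_n|}$ are independent;*
3. *$\Pr(M(X,a_n,X')\ne L(X))$, where $X\in_{\mathcal U}\{0,1\}^n$ and $X'$ is its prefix of length $|z_n|$.*

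We begin with the generator and its reconstruction. We count random bits throughout, because Section 4 depends on these counts.

**Definition** (cf. [NW94]). Let $f:\{0,1\}^k\to\{0,1\}$, and let $q\ge2$ be the least power of two with $q\ge k$. Index the bits of a seed $z\in\{0,1\}^{q^2}$ by $\mathrm{GF}(q)^2$, and let $\alpha_1,\dots,\alpha_k$ be the first $k$ field elements. For $i\ge0$, let $p_i$ be the polynomial whose coefficients are the base-$q$ digits of $i$. Let $z[i]$ consist of the bits of $z$ at the positions $(\alpha_1,p_i(\alpha_1)),\dots,(\alpha_k,p_i(\alpha_k))$. We set
$$G^f_m(z)=f(z[0])\cdots f(z[m-1]).$$

For distinct $i,i'<m$, the polynomial $p_i-p_{i'}$ is nonzero of degree at most $\log m$. So $z[i]$ and $z[i']$ share at most $\log m$ positions. If $f$ is given as a circuit of size $s$, each output bit is computable in time polynomial in $s$ and $\log m$.

**Lemma 4** (cf. [NW94, IW98, KvMS12]). *Let $m$ be a power of two, and let $Q(z,y,\omega)$ be a circuit with $|z|=q^2$, $|y|=m$ and $|\omega|=r$. Given $k,m,Q$ and oracle $f$, a polynomial-time algorithm using $\log m+q^2+m+r$ random bits outputs a circuit whose expected advantage on $f$ is*
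$$\frac1m\Big(\Pr\big(Q(Z,G^f_m(Z),\Omega)=1\big)-\Pr\big(Q(Z,Y,\Omega)=1\big)\Big),$$
*where $Z,Y,\Omega$ are uniform and independent.*

*Proof.* Choose $i<m$ and $z,y,\omega$ uniformly. For $w\in\{0,1\}^k$, let $z_w$ be $z$ with $z[i]$ overwritten by $w$. For each $i'<i$, the value $f(z_w[i'])$ depends on at most $\log m$ bits of $w$, so it can be tabulated with $m$ queries. Output the circuit $h$ that on input $w$ evaluates
$$Q\big(z_w,\ f(z_w[0])\cdots f(z_w[i-1])\,y_i\cdots y_{m-1},\ \omega\big)$$
and answers $y_i$ if the result is 1, and $1-y_i$ otherwise.

Let $\pi_i$ be the probability that this evaluation gives 1, for fixed $i$ and uniform $w$. Conditioned on $y_i=f(w)$ that probability is $\pi_{i+1}$, so conditioned on $y_i\ne f(w)$ it is $2\pi_i-\pi_{i+1}$. Hence $h(w)=f(w)$ with probability $\frac12+\pi_{i+1}-\pi_i$. Averaging over $i$ gives advantage $(\pi_m-\pi_0)/m$. □

Given $v$ and $\ell$, we always write $V=v+(2v)^3$, $J=v(V+1)$ and $K=\mathrm{GF}(2^\ell)$. Elements of $K$ are identified with vectors of $\ell$ bits.

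**Lemma 5** (cf. [She92, TV07]). *There are polynomials $P_0,\dots,P_J:K^V\to K$ of total degree at most $4V$ such that $P_J(u,0)$ is the truth value of the $v$-formula $u$. In time polynomial in $v$ and $|K|$, one can evaluate $P_0$ directly, and $P_j$ with two queries to $P_{j-1}$.*

*Proof.* Read the literals as $w_i$ and $1+w_i$, and let
$$P_0(u,w)=\prod_C\Big(1+u_C\prod_{\lambda\in C}(1+\lambda)\Big),$$
where $C$ ranges over the triples of literals. On boolean inputs this is the value of the 3-CNF $u$ at $w$.

For $i=v,\dots,1$ perform the following $V+1$ steps, each of which produces the next polynomial from the current one, $P$. First, for each of the $V$ variables $x$, pass to $(1+x)P|_{x=0}+xP|_{x=1}$. This preserves the values on boolean inputs and does not raise the degree, and afterwards $P$ is multilinear. Then, with $A=P|_{w_i=0}$ and $A'=P|_{w_i=1}$, pass to $AA'$ if $w_i$ is universal and to $A+A'+AA'$ otherwise. The result has degree at most $2V$. □

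Let $B_{v,\ell,j}(x,\xi)=\langle P_j(x),\xi\rangle$ be the inner product modulo 2, for $x\in K^V$ and $\xi\in K$. This is a boolean function of $(V+1)\ell$ bits. The next lemma is the decoder of Sudan, Trevisan and Vadhan, arranged to use few random bits.

**Lemma 6** (cf. [STV01]). *Let $P:K^V\to K$ have total degree at most $d\ge1$, let $\epsilon,\eta\in(0,1)$, and let $|K|\ge200d^2/(\eta\epsilon^4)$. There is an algorithm that, given these parameters, a circuit $h$ and oracle $P$, uses $O((V\ell)^2)$ random bits and runs in time polynomial in $|h|$, $V$ and $|K|$. If $h$ has advantage at least $\epsilon$ on $\langle P(x),\xi\rangle$, then with probability at least $1-\eta$ it outputs a circuit computing $P$ on all inputs.*

*Proof.* We use Sudan's algorithm [Sud97]. Given $E$ distinct pairs in $K^2$ and a number $A>\sqrt{2dE}$, it lists all univariate polynomials of degree at most $d$ passing through at least $A$ of the pairs. There are at most $2E/A$ of them, and they are found deterministically in time polynomial in $|K|$.

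Let $\Lambda(x)$ be the set of $\alpha\in K$ such that $h(x,\xi)=\langle\alpha,\xi\rangle$ for at least a $(1+\epsilon)/2$ fraction of the $\xi$. It can be computed by exhaustive search, and $|\Lambda(x)|\le1/\epsilon^2$ by Parseval's identity. Call $x$ *good* if $P(x)\in\Lambda(x)$. By averaging, at least an $\epsilon$ fraction of the points are good.

Choose $o\in K^V$ at random, query $P(o)$, and build a circuit $g$ that works as follows.

> On input $x$, collect the pairs $(\lambda,\alpha)$ with $\lambda\in K$ and $\alpha\in\Lambda(o+\lambda(x-o))$. Run Sudan's algorithm with $A=\epsilon|K|/2$. Take the first listed polynomial with value $P(o)$ at 0, and output its value at 1. If there is none, output 0.

Here $E\le|K|/\epsilon^2$, so $A>\sqrt{2dE}$ and the list has at most $4/\epsilon^3$ members.

Let $o$ and $x$ be uniform. The points $o+\lambda(x-o)$ are pairwise independent. By Chebyshev's inequality, fewer than $A$ of them are good with probability at most $4/(\epsilon|K|)$. Otherwise the restriction of $P$ to the line is listed.

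Next condition on $o\ne x$ and on the line as a set. This fixes the list, viewed as a set of functions on the line, while $o$ is uniform on the line. So a member other than the restriction of $P$ agrees with $P$ at $o$ with probability at most $4d/(\epsilon^3|K|)$. Adding $\Pr(o=x)$ gives
$$\Pr(g(x)\ne P(x))\le 9d/(\epsilon^3|K|).$$
By Markov's inequality, except with probability $\eta/2$ over $o$, the circuit $g$ errs on at most a $1/(4d+4)$ fraction of its inputs.

Finally choose $16V\ell$ random directions $y\in K^V$. On input $x$, the output circuit interpolates for each $y$ the values $g(x+\lambda y)$ at $d+1$ fixed nonzero $\lambda$, evaluates at $\lambda=0$, and returns the most frequent result. For fixed $x$, each direction gives $P(x)$ with probability at least $3/4$. By Hoeffding's inequality, some $x$ is answered wrongly with probability at most $2^{V\ell}\exp(-2V\ell)\le1/|K|\le\eta/2$. □

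We also use a generator against circuits and a universal learner.

**Lemma 7** ([Uma03]). *There are a constant $e_2$ and a deterministic algorithm that, given $m$ and the truth table of $H:\{0,1\}^r\to\{0,1\}$, outputs a nonempty list of $m$-bit strings in time polynomial in $2^r$ and $m$. If $m\ge10$ and $H$ has no circuit of size at most $m^{e_2}$, then the acceptance probability of every circuit of size at most $m$ on the list is within $1/10$ of that on uniform strings.*

**Lemma 8.** *There is a probabilistic oracle algorithm $U$ that, given $T$ and the number $k\le T$ of inputs of its oracle $f$, runs in time polynomial in $T$ and either outputs a circuit or gives up. For large $T$:*

1. *if $f$ is $T$-easy, then $U^f(T)$ gives up with probability at most $1/T$;*
2. *for every $f$, it outputs a circuit of advantage below $1/(4T)$ with probability at most $1/T$.*

*Proof.* Run each program of length at most $\log T$ independently $T^2$ times, for $T$ steps each. Estimate the advantages of the at most $2T^3$ resulting circuits on $T^3$ random points. Output a circuit with estimate at least $3/(8T)$ if there is one.

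All estimates are accurate within $1/(8T)$, except with probability $4T^3\exp(-T/32)$. This gives item 2. A program with expected advantage at least $1/T$ reaches advantage $1/(2T)$ with probability at least $1/T$. So one of its runs does, except with probability $\exp(-T)$. This gives item 1. □

The procedure of [KLS99] tries all small circuits on every input, because it does not know which of them is hard. The following lemma names one in advance.

**Lemma 9.** *There are circuits $c_k$ of size at most $k$, computable in time $2^{O(k\log k)}$, such that the following are equivalent:*

1. *Circuits are not learnable.*
2. *For every $i\ge1$, the circuit $c_k$ is $k^i$-hard for infinitely many $k$.*

*Proof.* Code quintuples by iterated Cantor pairing. Then $k=\langle i,v,\ell,j,r\rangle$ is at least as large as each entry and polynomially bounded in their sum.

Let $H_k$ be the function of $4k$ bits that reads $v,\ell,j$ from three blocks of $k$ bits and applies $B_{v,\ell,j}$ to a prefix of the fourth. Its value is 0 if $B_{v,\ell,j}$ is undefined or has more than $k$ inputs. Tabulating the polynomials one after another gives the truth table of $H_k$ in time $2^{O(k)}$.

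For a circuit $f$ of size at most $T$, whether $U^f(T)$ produces an output is a function of the random bits of $U$. This function has a circuit of size $T^{e_1}$, for a constant $e_1$. For $k=\langle i,v,\ell,j,r\rangle$, define $c_k$ as follows.

> If $i=0$ and $B_{v,\ell,j}$ is defined and has a circuit of size at most $k$, let $c_k$ be the first such circuit.
>
> If $1\le i\le\log k$, put $T=k^i$ and $m=T^{e_1}$, and compute the list of Lemma 7 for $H_k$ and $m$. For every circuit $f$ of size at most $k$, count the members of the list that, used as random bits, make $U^f(T)$ produce an output. Let $c_k$ be the first $f$ with the smallest count.
>
> In all other cases let $c_k$ be a single input node.

Since $m\le2^{e_1\log^2k}$, this takes time $2^{O(k\log k)}$.

Suppose that circuits are learnable. With $s=k$ and $\eta=1/(4p(k))$, the learner has expected advantage at least $1/(2p(k))$ on $c_k$. Together with its inputs it is a program of length $O(\log k)$. So item 2 fails.

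Conversely, suppose that for some $i\ge1$ almost all $c_k$ are $k^i$-easy. We learn a target $f$ of size at most $s$, where $s$ is large. With $v=v(s)$ from Lemma 2, put
$$k=\langle i,0,0,0,(V+1)s\rangle,\qquad T=k^i,\qquad S=T^{e_1e_2}.$$
These numbers are polynomial in $s$. For each of two cases we give a polynomial-time procedure.

*Case 1: $H_k$ has no circuit of size at most $S$.* We run $U^f(T)$. As $c_k$ is $T$-easy, $U^{c_k}(T)$ produces an output on at least a $9/10-1/T$ fraction of the list. The target $f$ was a candidate in the choice of $c_k$, so the same bound holds for $f$. On truly random bits, therefore, $U^f(T)$ produces an output with probability at least $4/5-1/T$. By Lemma 8 it finds a circuit of advantage at least $1/(4T)$ with probability at least $4/5-2/T\ge1/2$.

*Case 2: $H_k$ has a circuit of size at most $S$.* For $\ell\le s$ and $j\le J$, the function $B_{v,\ell,j}$ is a restriction of $H_k$, so it has a circuit of size at most $S$. Hence it is computed by $c_{k'}$ for $k'=\langle0,v,\ell,j,S\rangle$, and it is $(k')^i$-easy.

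Let $T'$ be the maximum of $20(J+1)$ and all these numbers $(k')^i$. Then $T'$ is polynomial in $s$, and all these functions are $T'$-easy. Choose the least $\ell$ for which Lemma 6 applies with $d=4V$, $\epsilon=1/(4T')$ and $\eta=1/T'$. We have $\ell=O(\log s)\le s$.

For $j=0,\dots,J$, run $U(T')$ on $B_{v,\ell,j}$ and turn the result into a circuit for $P_j$ by Lemma 6. The queries are answered by Lemma 5, using the circuit for $P_{j-1}$ if $j>0$. The previous circuit serves only as an oracle, so one polynomial bounds the sizes of all the circuits.

Each round fails with probability at most $3/T'$. Thus we obtain a circuit for $P_J$ with probability at least $17/20$. It decides $v$-formulas, and Lemma 2 then learns $f$. The total success probability is at least $3/4$.

A learner that runs one of the two procedures, chosen at random, succeeds with probability at least $1/4$ in either case. So item 1 fails. □

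*Proof of Theorem 3.* We first choose the lengths. Consider a search that writes down numbers $k_1,k_2,\dots$ in binary, finishing $k_i$ at step $\tau_i$, where $\tau_0=0$. It takes for $k_i$ the least $k$ such that $\log\log k\ge\tau_{i-1}+2$ and $c_k$ is $k^{i^2}$-hard. Such a $k$ exists by Lemma 9.

Let $g(n)-1$ be the number of $k_i$ finished within $\log\log n$ steps, and let $k(n)=\lfloor n^{1/g(n)}\rfloor$. Since $g(n)\to\infty$, we have $k(n)=n^{o(1)}$. Let $a_n$ be the description of $c=c_{k(n)}$, and let $|z_n|=q^2$ be the seed length of $G^c_m$. Both lengths are $n^{o(1)}$, and $a_n$ is computable in time $2^{n^{o(1)}}$.

Put $n_i=k_i^{\,i}$ and $I=\{n_1,n_2,\dots\}$. From $i\le\tau_{i-1}+1\le\log\log k_i$ we get
$$\tau_{i-1}\le\log\log n_i<\log k_i\le\tau_i .$$
Hence $g(n_i)=i$ and $k(n_i)=k_i$. At length $n=n_i$, the circuit $c$ is therefore $n^i$-hard.

Now let $L\in\mathrm{BPTIME}(t)$. Taking the majority of $\Theta(\log^2n)$ runs gives an algorithm $R(x,y)$ with negligible error $\nu(n)$. We may assume that $m=|y|=O(t\log^2n)$ is a power of two. Define
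$$M(x,a_n,z)=R(x,G^c_m(z)).$$
This takes time $t\cdot n^{o(1)}$.

**Claim 1.** *The probabilities in items 2 and 3 are negligible on $I$.*

*Proof.* Let $Q(z,y,\omega)=1$ if and only if $R(x,y)\ne R(x,y')$, where $x$ and $y'$ are obtained as follows. For item 2, $\omega$ consists of $y'$ and the random bits from which the sampler for $D$ produces $x$. For item 3, $\omega$ consists of $y'$ and the last $n-q^2$ bits of $x$, and $z$ supplies the first $q^2$ bits.

With uniform $y$, the circuit $Q$ accepts with probability at most $2\nu$. If the probability in question is at least $n^{-b}$, then with $y=G^c_m(z)$ it accepts with probability at least $n^{-b}-\nu$. Lemma 4 then achieves expected advantage at least $(n^{-b}-3\nu)/m$ on $c$, in time polynomial in $n$.

This algorithm needs only $n$ and the number of inputs of $c$, so it is a program of length $O(\log n)$. For large $n$ it shows that $c$ is $n^{b'}$-easy, where $b'$ does not depend on $n$. That is impossible for $n=n_i$ with $i\ge b'$. □

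It remains to fix $z_n$. Enumerate the countably many pairs $(R,D)$, and let $\mu_r(n)$ be the probability in item 2 for the $r$-th pair. By Markov's inequality, at most a $1/n$ fraction of the seeds give this pair an error above $n\mu_r(n)$. So some seed $z_n$ gives error at most $n\mu_r(n)$ for all $r=1,\dots,n-1$. For fixed $r$ this is negligible on $I$, which proves item 1. □

A machine without advice can compute $a_n$ and take the majority over all seeds, which at most doubles the error in item 2. This recovers the theorem of [KLS99], for all of $\mathcal{BPP}$ and with one machine for all $\gamma$.

**Corollary 10.** *If circuits are not learnable, then every language in $\mathcal{BPP}$ has weak subexponential-time approximations, given by a single machine running in time $2^{n^{o(1)}}$.*

## 4 Derandomization without Advice

When an algorithm uses fewer random bits than a random input contains, the simulation can find a hard function by itself in polynomial time. In this section $N$ ranges over the powers of two.

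**Theorem 11.** *Suppose that $\mathcal{PSPACE}\ne\mathcal{BPP}$. Let $0<\delta\le1/2$ be rational, let $b\ge1$ be an integer, and let $L$ be decided by a bounded-error polynomial-time algorithm using $O(n^{1-\delta})$ random bits. Then there is a deterministic polynomial-time machine $M$ such that for infinitely many $N$, all but at most $N^{1-\delta/2}$ of the lengths $n\in[N,2N)$ satisfy*
$$\Pr(M(X)\ne L(X))\le n^{-b},\qquad X\in_{\mathcal U}\{0,1\}^n .$$
*This holds for almost all $N$ if no probabilistic polynomial-time algorithm decides all $v$-formulas with bounded error for infinitely many $v$.*

*Proof.* Let $N$ be large, and put $\epsilon=N^{-b-2}$ and $\eta=\epsilon/N^2$. Taking the majority of $O(\log N)$ runs gives an algorithm $R(x,y)$ for $L$ with error at most $\epsilon$ at all lengths in $[N,2N)$. We may assume that $m=|y|$ is a power of two depending only on $N$, with $N^{1-\delta}\le m=O(N^{1-\delta}\log N)$.

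Put $v=\lfloor N^{\delta/20}\rfloor$ and $\sigma=\epsilon/(4m)$. Let $\ell=O(\log N)$ be least with $2^\ell\ge200(4V)^2/(\eta\sigma^4)$. The functions $B_j=B_{v,\ell,j}$ have $k=(V+1)\ell$ inputs, and
$$J=O(N^{\delta/5}),\qquad k^2=O(N^{3\delta/10}\log^2N)=o(m).$$

Write $G_j(x)$ for $G^{B_j}_m$ applied to the first $q^2\le4k^2$ bits of $x$. For $n\in[N,2N)$ and $j\le J$ define
$$\beta(n,j)=\Pr\big(R(X,G_j(X))\ne R(X,Y)\big),$$
where $X\in_{\mathcal U}\{0,1\}^n$ and $Y\in_{\mathcal U}\{0,1\}^m$ are independent. Then
$$\Pr\big(R(X,G_j(X))\ne L(X)\big)\le\beta(n,j)+\epsilon. \tag{1}$$

**Claim 2.** *There are two procedures with oracle $P_j$, each running in time polynomial in $N$ and using at most $n+3m$ random bits, with the following guarantees.*

1. *$\mathrm{Estimate}(n,j)$ returns $\beta(n,j)$ within $\epsilon$, except with probability $\eta$.*
2. *If $\beta(n,j)\ge3\epsilon$, then $\mathrm{Learn}(n,j)$ returns a circuit for $P_j$, except with probability $3\eta$.*

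*Proof.* The first procedure applies Lemma 1 to the $n+m$ bits of $(X,Y)$.

For the second, let $Q(z,y,\omega)$ test whether $R(x,y)\ne R(x,y')$. Here $z$ is the prefix of $x$, and $\omega$ consists of $y'$ and the rest of $x$. The circuit $Q$ accepts with probability $\beta(n,j)\ge3\epsilon$ if $y=G_j(x)$, and with probability at most $2\epsilon$ if $y$ is uniform. So the algorithm of Lemma 4 has expected advantage at least $\epsilon/m=4\sigma$ on $B_j$. It uses $n+2m+\log m$ random bits.

Run it on all strings listed by Lemma 1 for accuracy $\sigma$ and failure probability $\eta$. This gives polynomially many circuits, say $F$. Except with probability $\eta$, one of them has advantage at least $3\sigma$.

With $k+1$ further random bits, use Lemma 1 to list points of $\{0,1\}^k$, for accuracy $\sigma$ and failure probability $\eta/F$. Select the circuit that agrees best with $B_j$ on these points. Except with probability $\eta$, all $F$ estimates are accurate, and then the selected circuit has advantage at least $\sigma$.

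With $O(k^2)$ further random bits, Lemma 6 turns it into a circuit for $P_j$, except with probability $\eta$. In total we have used $n+2m+\log m+O(k^2)\le n+3m$ random bits. □

As before, the circuits returned contain no oracle gates, and one polynomial in $N$ bounds their size whatever the oracle answers.

**Claim 3.** *For infinitely many $N$ there is a $j^*\le J$ such that $\beta(n,j^*)<5\epsilon$ for all $n\in[N,2N)$. Under the stronger assumption in the theorem, this is true for almost all $N$.*

*Proof.* Consider the following probabilistic polynomial-time algorithm.

> Given a $v'$-formula, take the least $N$ with $\lfloor N^{\delta/20}\rfloor\ge v'$. For $j=0,\dots,J$, run $\mathrm{Estimate}(n,j)$ for all $n\in[N,2N)$, and run $\mathrm{Learn}(n,j)$ for an $n$ with the largest estimate. Answer queries to $P_j$ by Lemma 5, using the circuit from the previous round. Evaluate the formula with the circuit for $P_J$.

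Suppose that no $j^*$ exists for $N$. As long as no call has failed, the largest estimate in each round is at least $4\epsilon$, so the chosen $n$ has $\beta(n,j)\ge3\epsilon$. Hence the algorithm errs with probability at most $(J+1)(N+3)\eta<1/3$.

If this happens for almost all $N$, then $\mathcal{PSPACE}=\mathcal{BPP}$. If it happens for infinitely many $N$, then the algorithm decides all $v'$-formulas for infinitely many $v'$, namely $v'=\lfloor N^{\delta/20}\rfloor$ for the large ones among these $N$. □

On an input $x$ of length $n\in[N,2N)$, the machine $M$ considers the shorter lengths
$$\mathcal S=\{n' : N\le n'\le n-3m\}.$$
By Claim 2, a call of either procedure for $n'\in\mathcal S$ needs at most $n$ random bits. In every call, $M$ uses a prefix of $x$ for these bits. It evaluates $P_j$ by Lemma 5, using the circuit from the previous round if $j>0$.

> In round $j=0,1,\dots$, run $\mathrm{Estimate}(n',j)$ for all $n'\in\mathcal S$. If no estimate is at least $6\epsilon$, or if $j=J$, output $R(x,G_j(x))$ and halt. Otherwise run $\mathrm{Learn}(n',j)$ for the first $n'$ whose estimate is at least $6\epsilon$, and go to the next round.

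This machine is deterministic and runs in polynomial time on every input. We analyze it for an $N$ as in Claim 3.

Call $x$ *typical* if for all $n'\in\mathcal S$ and $j\le J$, both procedures meet their guarantees when run with the true oracle $P_j$ and with random bits taken from $x$. This definition does not refer to the run of $M$. A union bound, which needs no independence between the calls, shows that $X$ is atypical with probability at most $4\eta N(J+1)\le4\epsilon$.

Let $x$ be typical. By induction on $j$, the machine evaluates $P_j$ correctly in each round that it reaches. Indeed, its estimates are then accurate, so it calls $\mathrm{Learn}(n',j)$ only if $\beta(n',j)\ge5\epsilon$, and that call returns a correct circuit. If it reaches round $j^*$, all estimates there are below $6\epsilon$. So $M$ halts in a round $j\le j^*$ in which all estimates are below $6\epsilon$, and this round satisfies
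$$\beta(n',j)<7\epsilon\quad\text{for all }n'\in\mathcal S. \tag{2}$$

We now pass from the lengths in $\mathcal S$ to $n$ itself. For each $j$, let $r_j$ be the least length in $[N,2N)$ with $\beta(r_j,j)\ge7\epsilon$, if there is one. Call $n$ *exceptional* if $r_j\le n<r_j+3m$ for some $j$. The number of exceptional lengths is at most
$$3m(J+1)=O(N^{1-4\delta/5}\log N)\le N^{1-\delta/2}.$$

Suppose that $n$ is not exceptional. If $\beta(n,j)\ge7\epsilon$, then $r_j\le n-3m$, so $r_j\in\mathcal S$ and (2) is false for $j$. On typical inputs, $M$ therefore halts only in rounds $j$ with $\beta(n,j)<7\epsilon$. The round may depend on the input, so we sum (1) over all such rounds:
$$\Pr(M(X)\ne L(X))\le4\epsilon+8\epsilon(J+1)\le N^{-b-1}\le n^{-b}.\qquad\square$$

By Nisan's theorem [Nis92], a bounded-error polynomial-time algorithm with work space $S\ge\log n$ and one-way access to its random bits can be simulated in polynomial time with $O(S\log n)$ random bits. Theorem 11 thus also covers algorithms with space $n^{1-\delta}$ and any polynomial number of random bits. Together with Lemma 2, this gives our last statement.

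**Corollary 12.** *Suppose that circuits are not learnable, or only that $\mathcal{PSPACE}\ne\mathcal{BPP}$. Let $L$ be decided by a bounded-error polynomial-time algorithm that uses $O(n^{1-\delta})$ random bits or $O(n^{1-\delta})$ work space, for some $\delta>0$. Then for every $b$ there is a language in $\mathcal P$ that, for infinitely many $n$, differs from $L$ on at most an $n^{-b}$ fraction of the strings of length $n$.*
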